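\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\PA}{\mathcal{P}_{\mathcal{A}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On typical bivariate copulas: an elementary proof of\\ mutual complete dependence and full support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dietrich and Trutschnig showed that, with respect to the uniform metric, a topologically typical bivariate copula is mutually completely dependent and has full support. Their proof relies on a category theorem of Kim for Markov operators. We give a self-contained proof of about one page, based on a single inequality that is obtained by adding up masses of rectangles. The proof uses no operators, no weak convergence and no approximation by invertible maps, and it shows in addition that the exceptional copulas form a $\sigma$-porous set. Independently of this, we give short proofs of the same authors' theorems on the denseness of copulas with pathological partial derivative and on mass distributions of bivariate Extreme Value copulas, and we confirm their conjecture on the non-differentiability of mutually completely dependent copulas.
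\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Copula, complete dependence, Baire category, porosity, Extreme Value copula}

\section{Introduction}
A bivariate copula is the joint distribution function of two random variables $X,Y$ that are uniform on $[0,1]$. It is mutually completely dependent if each of the two variables is a function of the other, and it has full support if $(X,Y)$ falls into every non-degenerate rectangle of the unit square with positive probability. Although these properties seem to pull in opposite directions, Dietrich and Trutschnig \cite[Corollary 3.10]{DT} proved that, in the sense of Baire category for the uniform metric, a typical copula has both. This is the main theorem of \cite{DT} on the class of all copulas, and our purpose is to give a simpler proof of it.

The proof in \cite{DT} treats the support by a compactness argument. For mutual complete dependence it identifies the space of copulas with the space of Markov operators under the weak operator topology and quotes a theorem of Kim \cite{Kim}: the operators induced by invertible measure-preserving maps form a dense $G_\delta$ set. The shortest proof of Kim's theorem that we know is the first of two proofs given by Eisner \cite[Sections 2 and 4.1]{Eisner}. It combines Brown's theorem \cite{Brown} that invertible maps are dense, the characterization of the operators induced by maps as the isometric Markov operators, the fact that weak convergence to an isometry is strong convergence, and a passage to adjoints.

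We replace the identification with operators and the first three of these ingredients by one elementary estimate, Lemma \ref{lem:sort}. Cut the unit square into $n$ vertical strips and sort the mass of a copula $C$ increasingly within each strip. The resulting copula $S$ is within $1/n$ of $C$ and lives on the graph of a map $h$ whose sublevel sets consist of $n$ intervals. Adding up the masses of $n$ rectangles then gives
$$
\mathbb{E}\,|Y-h(X)|\le 4n\, d_\infty(B,S)
$$
whenever $(X,Y)$ has copula $B$. So the copulas under which $Y$ is not a function of $X$ form a meager set, and by symmetry the same holds with $X$ and $Y$ interchanged. The maps $h$ need not be invertible: denseness of the mutually completely dependent copulas is now a consequence instead of an ingredient. Since the constant is linear in $n$, the exceptional set is even $\sigma$-porous. (The $G_\delta$ property in Kim's theorem is not part of the statement in \cite{DT}, and we neither use nor reprove it.)

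Several ideas in this argument are known. Replacing a coupling by a map strip by strip is the usual way to show that Monge couplings are dense, see \cite[Proposition 2.7]{Lacker}. The symmetry step corresponds to the passage to adjoints in \cite{Eisner}, mixing with a copula of full support is taken from \cite[Lemma 3.9]{DT}, and the final correction of a map on a null set is routine in ergodic theory. Our contribution is the estimate and the direct proof it allows. We are not aware of an earlier statement of the porosity result.

The other results announced in the abstract of \cite{DT} concern the non-existence of partial derivatives and Extreme Value copulas (EVCs). They have short proofs too, which we include. Along the way we confirm the conjecture stated in \cite{DT} after Theorem 3.8: for every mutually completely dependent copula $C$ and almost every $x$ there is some $y$ such that $\partial_1C(x,y)$ does not exist. No result of \cite{DT} is assumed anywhere.

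Section 2 fixes notation. Section \ref{sec:main} contains the whole proof of the main theorem, and Section \ref{sec:diff} deals with partial derivatives. Section 4 treats mass distributions of EVCs and describes a typical EVC.

\section{Notation and Preliminaries}
We write $\I=[0,1]$, and $\lambda,\lambda_2$ for Lebesgue measure on $\I$ and $\I^2$. The family $\Cop$ of all bivariate copulas is convex, and it is compact in the uniform metric $d_\infty$ (see \cite{DS} for background). By $(X,Y)\sim C$ we mean that $(X,Y)$ has distribution function $C$; its law is denoted by $\mu_C$. The transpose of $C$ is $C^t(x,y)=C(y,x)$, and $\Pi(x,y)=xy$. A copula $C$ is \emph{completely dependent} if there is a $\lambda$-preserving Borel map $h\colon\I\to\I$ such that $Y=h(X)$ almost surely for $(X,Y)\sim C$. It is \emph{mutually completely dependent} if $h$ can be chosen to be a bijection of $\I$.

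A property holds for a \emph{typical} element of a complete metric space if it fails only on a meager set, i.e., on a countable union of nowhere dense sets. We call $\mathcal{N}\subseteq\Cop$ \emph{porous} if there is some $c>0$ such that, for all $C\in\Cop$ and $n\in\N$, some open ball of radius $c/n$ with center within $1/n$ of $C$ is disjoint from $\mathcal{N}$. The centers of these balls are dense and lie outside the closure of $\mathcal{N}$, so porous sets are nowhere dense. Countable unions of porous sets are called \emph{$\sigma$-porous}; they are meager.

The remaining notions are not needed for the main theorem. Every copula $C$ has a \emph{Markov kernel} $K_C$, a regular conditional distribution of $Y$ given $X$. It satisfies
$$
\mu_C(P)=\int_\I K_C(x,P_x)\dd\lambda(x),\qquad P_x=\{y:(x,y)\in P\},
$$
for all Borel sets $P\subseteq\I^2$. A finite measure $\nu$ on $\I$ is the sum of its absolutely continuous, discrete and singular components $\nu^{abs},\nu^{dis},\nu^{sing}$, where singular means atomless and concentrated on a $\lambda$-null set. As in \cite{DT}, integrating the components of $K_C(x,\cdot)$ over $x$ defines the components $\mu_C^{abs},\mu_C^{dis},\mu_C^{sing}$ of $C$. Finally, with $\Delta(x,y)=|K_B(x,[0,y])-K_C(x,[0,y])|$, the metric $D_p(B,C)$ is the $L^p(\lambda_2)$-norm of $\Delta$ for $1\le p<\infty$, and $D_\infty(B,C)=\sup_y\int_\I\Delta(x,y)\dd\lambda(x)$.

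\section{Typical copulas and their derivatives}
\subsection{The Baire category result for $\Cop$}\label{sec:main}
We begin with the estimate described in the introduction.

\begin{Lemma}\label{lem:sort}
For every $C\in\Cop$ and $n\in\N$ there are a copula $S$ with $d_\infty(C,S)\le 1/n$ and a Borel map $h\colon\I\to\I$ such that
\begin{equation}\label{eq:key}
\int_{\I^2}|y-h(x)|\dd\mu_B(x,y)\le 4n\,d_\infty(B,S)\qquad\text{for all } B\in\Cop .
\end{equation}
\end{Lemma}

\begin{proof}
Put $x_i=i/n$. For $0\le i<n$ the function $F_i(t)=C(x_{i+1},t)-C(x_i,t)$ is continuous and non-decreasing, with $F_i(0)=0$ and $F_i(1)=1/n$. Set $h(0)=0$ and $h(x)=\min\{t\in\I: F_i(t)\ge x-x_i\}$ for $x\in(x_i,x_{i+1}]$, so that
\begin{equation}\label{eq:level}
\{h\le t\}=\{0\}\cup\bigcup_{i<n}\bigl(x_i,\,x_i+F_i(t)\bigr].
\end{equation}
Let $S$ be the distribution function of $(U,h(U))$, where $U$ is uniform on $\I$. By \eqref{eq:level},
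$$
S(x_j,t)=\sum_{i<j}F_i(t)=C(x_j,t),\qquad 0\le j\le n,\ t\in\I .
$$
The case $j=n$ says that $h(U)$ is uniform, so $S$ is a copula. For $x\in[x_j,x_{j+1}]$ both $S(x,t)$ and $C(x,t)$ lie between $C(x_j,t)$ and $C(x_j,t)+1/n$. Hence $d_\infty(C,S)\le1/n$.

Now let $(X,Y)\sim B$. Again by \eqref{eq:level},
$$
\mathbb{P}\bigl(h(X)\le t,\ Y\le t\bigr)=\sum_{i<n}\Bigl(B\bigl(x_i+F_i(t),t\bigr)-B(x_i,t)\Bigr)\ge t-2n\,d_\infty(B,S),
$$
because the sum involves $2n$ values of $B$ and equals $t$ for $B=S$. The events $\{h(X)\le t\}$ and $\{Y\le t\}$ both have probability $t$, so their symmetric difference has probability at most $4n\,d_\infty(B,S)$. Since $|a-b|=\int_0^1|\mathbf{1}_{\{a\le t\}}-\mathbf{1}_{\{b\le t\}}|\dd t$ for $a,b\in\I$, integrating over $t$ gives \eqref{eq:key}.
\end{proof}

The first assertion of the following theorem is \cite[Corollary 3.10]{DT}.

\begin{theorem}\label{thm:main}
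In $(\Cop,d_\infty)$, mutual complete dependence together with full support is typical. More precisely, the copulas lacking one of these two properties are contained in a $\sigma$-porous set.
\end{theorem}

\begin{proof}
For $k\in\N$ and for non-empty open rectangles $R\subseteq\I^2$ with rational vertices set
\begin{align*}
\mathcal{N}_k&=\Bigl\{B\in\Cop:\int_{\I^2}|y-f(x)|\dd\mu_B(x,y)\ge2^{-k}\text{ for all Borel maps }f\colon\I\to\I\Bigr\},\\
\mathcal{Z}_R&=\{B\in\Cop:\mu_B(R)=0\}.
\end{align*}
These sets are porous. Indeed, given $C$ and $n$, the open ball of radius $2^{-k}/(4n)$ around the copula $S$ of Lemma \ref{lem:sort} misses $\mathcal{N}_k$. The copula $(1-\frac1n)C+\frac1n\Pi$ is also within $1/n$ of $C$, and it gives $R$ mass at least $\lambda_2(R)/n$. As $\mu_B(R)$ is a signed sum of four values of $B$, the open ball of radius $\lambda_2(R)/(4n)$ around this copula misses $\mathcal{Z}_R$. Transposition is an isometry of $\Cop$ onto itself, so the sets $\mathcal{N}_k^t=\{B^t:B\in\mathcal{N}_k\}$ are porous as well.

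Suppose that $C$ lies in none of the countably many sets $\mathcal{N}_k,\mathcal{N}_k^t,\mathcal{Z}_R$. Then $C$ has full support. Let $(X,Y)\sim C$ and choose Borel maps $f_k$ with $\mathbb{E}|Y-f_k(X)|<2^{-k}$. The series $\sum_k|Y-f_k(X)|$ has finite expectation, so $Y=f(X)$ almost surely, where $f=\limsup_kf_k$. In the same way $X=g(Y)$ almost surely for some Borel map $g\colon\I\to\I$.

It remains to turn $f$ into a bijection. Since $X$ and $Y$ are uniform, $f$ and $g$ preserve $\lambda$, and the set $E_0=\{x:g(f(x))=x=f(g(x))\}$ has measure one. So has the Borel set $E=\bigcap_w w^{-1}(E_0)$, where $w$ runs through all finite compositions of $f$ and $g$, including the identity. Both $f$ and $g$ map $E$ into $E$, and they are inverse to each other there. Redefining $f$ as the identity outside $E$ yields a $\lambda$-preserving Borel bijection of $\I$ with $Y=f(X)$ almost surely.
\end{proof}

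\begin{Rem}
For $C=\Pi$ the map in Lemma \ref{lem:sort} is $h(x)=nx \bmod 1$, up to finitely many points. The approximating maps can thus be $n$-to-one. Invertibility in Theorem \ref{thm:main} comes from symmetry alone.
\end{Rem}

\subsection{Existence of partial derivatives}\label{sec:diff}
The non-differentiability examples in \cite{DT} are verified one at a time by computing one-sided derivatives. The next criterion makes such computations unnecessary. Its `if' part is proved as in \cite[Theorem 3.5]{DT}; the point is the converse.

\begin{theorem}\label{thm:diff}
Let $C\in\Cop$. For $\lambda$-almost every $x\in(0,1)$ the following holds for all $y\in(0,1)$: the derivative $\partial_1C(x,y)$ exists if and only if $K_C(x,\{y\})=0$.
\end{theorem}

\begin{proof}
By Lebesgue's differentiation theorem, for almost every $x$ we have $\partial_1C(x,q)=K_C(x,[0,q])$ for all rational $q\in\I$. The difference quotients of $C(\cdot,y)$ are non-decreasing in $y$. Squeezing $y$ between rationals therefore shows that $\partial_1C(x,y)$ exists whenever $K_C(x,\{y\})=0$.

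For the converse, define $H_n(x,y)=2^n\bigl(C(v,y)-C(u,y)\bigr)$ on $[0,1)\times\I$, where $J=[u,v)$ is the dyadic interval of length $2^{-n}$ containing $x$. Let $(X,Y)\sim C$. Given $X\in J$, the variable $Y$ has the continuous distribution function $H_n(u,\cdot)$, so $H_n(X,Y)$ is conditionally uniform on $\I$. For rational $a<b$ and $m\in\N$, the Borel set
$$
P=\{(x,y): a\le H_n(x,y)\le b\text{ for all }n\ge m\}
$$
therefore satisfies
$$
\int_JK_C(x,P_x)\dd\lambda(x)=\mu_C\bigl(P\cap(J\times\I)\bigr)\le(b-a)\lambda(J)
$$
for all dyadic intervals $J$ of length at most $2^{-m}$. Hence, for almost every $x$, we have $K_C(x,P_x)\le b-a$ for all of the countably many triples $(a,b,m)$. Fix such an $x$ and suppose that $p=\partial_1C(x,y)$ exists. Each $H_n(x,y)$ is a convex combination of one-sided difference quotients at $x$, so $H_n(x,y)\to p$. For any rationals $a<p<b$ we thus have $y\in P_x$ for some $m$, and consequently $K_C(x,\{y\})\le b-a$. It follows that $K_C(x,\{y\})=0$.
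\end{proof}

Let $\Cop_{\mathcal{Q}}$ be the family of copulas $C$ such that, for almost every $x$, the derivative $\partial_1C(x,y)$ fails to exist for a dense set of $y$. The first part of the next corollary confirms the conjecture mentioned in the introduction. The second part is \cite[Theorem 3.3 and Corollary 3.4]{DT}.

\begin{Cor}
\begin{itemize}
\item[(i)] If $C$ is completely dependent with map $h$, then for almost every $x$ the derivative $\partial_1C(x,y)$ fails to exist precisely at $y=h(x)$. In particular, this applies to a typical element of $(\Cop,d_\infty)$.
\item[(ii)] $\Cop_{\mathcal{Q}}$ is dense in $\Cop$ with respect to $d_\infty$ and to every $D_p$, $p\in[1,\infty]$.
\end{itemize}
\end{Cor}

\begin{proof}
(i) For almost every $x$ the measure $K_C(x,\cdot)$ is the Dirac measure at $h(x)\in(0,1)$, and for $y\in\{0,1\}$ the derivative always exists.

(ii) As in \cite[Example 3.2]{DT}, let $B$ be the copula of $(U,(U+Z)\bmod 1)$, where $U$ is uniform and $Z$ is independent of $U$, takes values in $\mathbb{Q}\cap[0,1)$, and takes each of them with positive probability. For $C\in\Cop$ and $\varepsilon\in(0,1)$ the copula $(1-\varepsilon)C+\varepsilon B$ has the kernel $(1-\varepsilon)K_C+\varepsilon K_B$, whose atoms are dense for every $x$. So it belongs to $\Cop_{\mathcal{Q}}$, and it is within $\varepsilon$ of $C$ in each of the metrics.
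\end{proof}

\section{Extreme Value copulas}
\subsection{Preliminaries}
Let $\Cop_{ev}$ be the family of bivariate EVCs, i.e., of copulas satisfying $C(x^k,y^k)=C(x,y)^k$ for all $k\in\N$. Let $\PA$ be the set of probability measures on $\I$ with mean $\frac12$, which is compact and metrizable in the weak topology. We use the classical representation theorem of Pickands \cite{Pickands} (see also \cite{GS}) in the following form. For $\vartheta\in\PA$ and $x,y\in(0,1)$ put
\begin{equation}\label{eq:pick}
A(t)=1-t+2\int_{[0,t]}(t-s)\dd\vartheta(s),\qquad
\varphi_x(y)=\frac{\log x}{\log(xy)},\qquad
C_\vartheta(x,y)=(xy)^{A(\varphi_x(y))}.
\end{equation}
Then $\vartheta\mapsto C_\vartheta$ is a bijection from $\PA$ onto $\Cop_{ev}$.

By \eqref{eq:pick}, weak convergence in $\PA$ implies pointwise, hence uniform, convergence of the copulas. By compactness the bijection is a homeomorphism onto $(\Cop_{ev},d_\infty)$. Note also that $A$ has right derivative $2\vartheta([0,t])-1$ and that each $\varphi_x$ is an increasing diffeomorphism of $(0,1)$.

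\subsection{Mass distributions}
The Markov kernel of an EVC is known from \cite{TSF}. One application of the product rule gives its Lebesgue decomposition and replaces the case analysis in the appendix of \cite{DT}.

\begin{Lemma}\label{lem:kernel}
For $\vartheta\in\PA$ the copula $C=C_\vartheta$ has a Markov kernel such that, for every $x\in(0,1)$, the measure $K_C(x,\cdot)$ is concentrated on $(0,1)$ and has the following properties.
\begin{itemize}
\item[(i)] For $*\in\{dis,sing\}$ and Borel sets $F\subseteq(0,1)$ we have $K_C^*(x,F)>0$ if and only if $\vartheta^*(\varphi_x(F))>0$.
\item[(ii)] If $\vartheta$ has full support, then so has $K_C^{abs}(x,\cdot)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $G(t)=2\int_{[0,t]}(1-s)\dd\vartheta(s)$ and $\widetilde G(t)=2\int_{(t,1]}s\dd\vartheta(s)$. If $t=\varphi_x(y)$ is not one of the countably many atoms of $\vartheta$, then $A(t)+(1-t)A'(t)=G(t)$ and $A(t)-tA'(t)=\widetilde G(t)$, and differentiating \eqref{eq:pick} gives
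$$
\partial_1C(x,y)=\frac{C(x,y)}{x}\,G(t),\qquad \partial_2C(x,y)=\frac{C(x,y)}{y}\,\widetilde G(t).
$$
The function $y\mapsto x^{-1}C(x,y)\,G(\varphi_x(y))$ is non-decreasing and right-continuous, with limits $0$ and $1$ at the endpoints of $(0,1)$. Since the Lipschitz function $C(\cdot,y)$ is the integral of its derivative, these distribution functions define a Markov kernel of $C$. The factor $C(x,\cdot)$ is Lipschitz too, so the product rule for Stieltjes measures yields
$$
K_C(x,\mathrm{d}y)=\frac{C(x,y)}{x}\,\nu_x(\mathrm{d}y)+\frac{C(x,y)}{xy}\,(G\widetilde G)(\varphi_x(y))\dd y,
\qquad \nu_x(F)=2\int_{\varphi_x(F)}(1-s)\dd\vartheta(s).
$$
The second summand is absolutely continuous. The first arises from $\vartheta|_{(0,1)}$ by a diffeomorphism and by multiplication with strictly positive functions, and these operations respect the Lebesgue decomposition. This proves (i). If $\vartheta$ has full support, then $G\widetilde G>0$ on $(0,1)$, which proves (ii).
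\end{proof}

We obtain \cite[Theorems 4.6 and 4.10]{DT} at once.

\begin{Cor}\label{cor:transfer}
\begin{itemize}
\item[(i)] Let $\vartheta\in\PA$. The discrete (respectively, singular) component of $C_\vartheta$ vanishes if and only if that of $\vartheta|_{(0,1)}$ does. In particular, $C_\vartheta$ is absolutely continuous if and only if $\vartheta|_{(0,1)}$ is.
\item[(ii)] The EVCs all three of whose components have full support are dense in $(\Cop_{ev},d_\infty)$.
\end{itemize}
\end{Cor}

\begin{proof}
For (i) take $F=(0,1)$ in Lemma \ref{lem:kernel}. For (ii) form a mixture, with positive weights, of the Dirac measures at all rationals in $\I$ and of Cantor measures on all rational subintervals of $\I$. Averaging it with its reflection about $\frac12$ gives some $\eta\in\PA$ for which $\eta^{dis}$ and $\eta^{sing}$ have full support. For $\vartheta\in\PA$ and $\varepsilon\in(0,1)$, Lemma \ref{lem:kernel} shows that all three components of the EVC corresponding to $(1-\varepsilon)\vartheta+\varepsilon\eta$ have full support. Let $\varepsilon\to0$.
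\end{proof}

\subsection{The Baire category result for $\Cop_{ev}$}
Category arguments of the following kind are classical for spaces of probability measures (compare \cite{DF}). We only have to choose approximations that keep the mean.

\begin{Lemma}\label{lem:typmeas}
A typical $\vartheta\in\PA$ has no atoms, is concentrated on a $\lambda$-null set, and has full support.
\end{Lemma}

\begin{proof}
For $k\in\N$ and non-empty open intervals $J\subseteq\I$ with rational endpoints consider the conditions
\begin{itemize}
\item[(a)] $\vartheta(\{t\})<1/k$ for all $t\in\I$;
\item[(b)] $\vartheta(O_k)>1-2^{-k}$ for some relatively open $O_k\subseteq\I$ with $\lambda(O_k)<2^{-k}$;
\item[(c)] $\vartheta(J)>0$.
\end{itemize}
Each defines an open subset of $\PA$ by the portmanteau theorem. For (a), note that if $\vartheta_n\to\vartheta$ and $\vartheta_n(\{t_n\})\ge1/k$, then every closed neighborhood of a cluster point $t$ of $(t_n)$ has $\vartheta$-mass at least $1/k$, so $\vartheta(\{t\})\ge1/k$.

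Each of these sets is also dense. Let $T$ have law $\vartheta\in\PA$ and let $U$ be uniform and independent of $T$. The law of $(1-\frac1n)T+\frac1nU$ satisfies (a). The law of $\mathbb{E}(T\mid\lfloor nT\rfloor)$ has finite support and so satisfies (b). The measure $(1-\frac1n)\vartheta+\frac1n\lambda$ satisfies (c). All three have mean $\frac12$ and converge weakly to $\vartheta$.

A typical $\vartheta$ therefore satisfies all the conditions. It has no atoms by (a), gives mass one to the $\lambda$-null set $\limsup_kO_k$ by (b), and has full support by (c).
\end{proof}

The last theorem contains \cite[Corollary 4.23]{DT}.

\begin{theorem}
A typical element $C$ of $(\Cop_{ev},d_\infty)$ has full support, has vanishing discrete component, and has non-vanishing singular component, so that it is not absolutely continuous. Moreover, it is continuously differentiable on $(0,1)^2$.
\end{theorem}

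\begin{proof}
Since $\vartheta\mapsto C_\vartheta$ is a homeomorphism, a typical EVC is $C_\vartheta$ with $\vartheta$ as in Lemma \ref{lem:typmeas}. Lemma \ref{lem:kernel}(ii) gives full support, and Corollary \ref{cor:transfer}(i) gives the assertions on the components. As $\vartheta$ has no atoms, $A'(t)=2\vartheta([0,t])-1$ exists and is continuous on $(0,1)$. By \eqref{eq:pick}, $C_\vartheta$ is continuously differentiable on $(0,1)^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Brown} J.~R. Brown, Approximation theorems for Markov operators, \emph{Pacific J. Math.} 16 (1966), 13--23.

\bibitem{DT} N.~Dietrich and W.~Trutschnig, On differentiability and mass distributions of typical bivariate copulas, arXiv:2408.06268 (2024). Results are numbered as in this preprint.

\bibitem{DF} L.~Dubins and D.~Freedman, Measurable sets of measures, \emph{Pacific J. Math.} 14 (1964), 1211--1222.

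\bibitem{DS} F.~Durante and C.~Sempi, \emph{Principles of Copula Theory}, CRC Press, 2015.

\bibitem{Eisner} T.~Eisner, A generic transformation is invertible, arXiv:2512.19893 (2025).

\bibitem{GS} G.~Gudendorf and J.~Segers, Extreme-value copulas, in: \emph{Copula Theory and Its Applications}, Springer, 2010; arXiv:0911.1015.

\bibitem{Kim} C.-W. Kim, Uniform approximation of doubly stochastic operators, \emph{Pacific J. Math.} 26 (1968), 515--527.

\bibitem{Lacker} D.~Lacker, Dense sets of joint distributions appearing in filtration enlargements, stochastic control, and causal optimal transport, arXiv:1805.03185 (2018). Later revised with M.~Beiglb\"ock as \emph{Denseness of adapted processes among causal couplings}.

\bibitem{Pickands} J.~Pickands, Multivariate extreme value distributions, \emph{Bull. Int. Statist. Inst.} 49 (1981), 859--878.

\bibitem{TSF} W.~Trutschnig, M.~Schreyer and J.~Fern\'andez-S\'anchez, Mass distributions of two-dimensional extreme-value copulas and related results, \emph{Extremes} 19 (2016), 405--427.

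\end{thebibliography}
\end{document}
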